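# SOLVING DC PROGRAMS WITH TWO-PIECE LIPSCHITZ CUTS: THE EXPONENT (3n+1)/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cutting angle method minimizes $f-g$ on a convex body in $\mathbb R^n$ by bounding $f$ from below with minima of $n+1$ affine functions. We determine how much is gained if an oracle supplies 1-Lipschitz cuts with only two affine pieces. Let $n\ge2$ be fixed and let $f$ be a difference of two 1-Lipschitz convex functions. With exactly solved subproblems, the method reaches accuracy $\varepsilon$ within $\varepsilon^{-(3n+1)/4-o(1)}$ cuts for every continuous $g$. No algorithm, even a randomized one, has a smaller exponent on this class, already for a convex quadratic $g$. In the plane the DC assumption on $f$ can be dropped: the sharp exponents are $7/4$ for convex $g$ and $3/2$ for $g=0$.

**Key words:** DC programming, cutting angle method, oracle complexity, incidence bounds.

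**Mathematics Subject Classification:** 90C26, 90C60, 52C10.

## 1 Introduction

Many methods for difference of convex (DC) programming replace the first component of the objective $f-g$ by a maximum of simple minorants, called cuts. Ferrer, Bagirov and Beliakov [6] use minima of $n+1$ affine functions. Such cuts require only values of $f$ and a Lipschitz constant, and $g$ need not be Lipschitz. Their algorithm adapts the generalized cutting plane method [13], which also allows cuts with fewer pieces. No convergence rate is given in [6].

The two extreme cases are familiar. Values of a Lipschitz function lead to complexity $\varepsilon^{-n}$ [10]. Affine cuts approximate a Lipschitz convex function with $O(\varepsilon^{-n/2})$ pieces [4], and Pirani [11] obtains bounds of this type for a DC cutting plane method with smooth components.

We study the first intermediate case, that of two pieces. A two-piece cut of a convex quadratic is $\varepsilon$-accurate on a slab of volume at least of order $\varepsilon^{(n+1)/2}$. This suggests the exponent $(n+1)/2$. We prove that, for Lipschitz cuts and for $f$ with Lipschitz DC components, the true exponent is $(3n+1)/4$. Two-piece cuts therefore recover less than half of the gap between the exponents $n$ and $n/2$.

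The closest earlier results belong to incidence geometry. Suppose that each of $N$ points of the unit square lies on a line that stays $\delta$ away from all the other points. Cohen, Pohoata and Zakharov [3] proved that $N\le\delta^{-3/2-o(1)}$. Pohoata [12], building on [7], proved that this is sharp. We adapt both methods, since neither result suffices here. A cutting method separates each point only from the *earlier* cuts, so we need an ordered upper bound, and we need it in every dimension. For the lower bound, an oracle must answer at *every* point, so we need a construction that is a Cartesian product.

Section 2 describes the method and states the results. Section 3 proves the lower bound. Section 4 proves the ordered incidence theorem, and Section 5 derives the convergence rates from it. Section 6 contains final remarks, and the Appendix proves a maximum principle.

## 2 Preliminaries and main results

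Fix $n\ge2$ and a compact convex set $D\subset\mathbb R^n$ with nonempty interior. We consider the problem

$$\text{minimize }\ \varphi(x):=f(x)-g(x)\quad\text{subject to }x\in D. \tag{1}$$

The Euclidean norm is denoted by $|\cdot|$. Constants $c,C>0$ may depend on $n$, $D$ and fixed auxiliary parameters, but not on $f$, $g$, $\varepsilon$ or $\delta$.

**Definition 2.1** *A two-piece cut of $f$ at $x\in D$ is a function*

$$h(y)=f(x)+\min\{\langle p,y-x\rangle,\langle q,y-x\rangle\},\qquad |p|,|q|\le1,$$

*with $h\le f$ on $D$. An instance of (1) consists of a continuous $g$, a function $f$, and an oracle that returns such a cut at each $x\in D$. It is decomposable if $f=f_1-f_2$ with $f_1,f_2$ convex and 1-Lipschitz on $D$.*

The existence of the cuts makes $f$ 1-Lipschitz. An algorithm knows $D$ and $g$, and learns about $f$ only from the oracle. The objectives of [6] correspond to $f_2=0$ and convex $g$.

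**Table 1: The DC cutting method.**

> Choose $x_1\in D$. For $j=1,2,\dots$:
> 1. Obtain a cut $h_j$ at $x_j$ and put $H^j=\max_{i\le j}h_i$.
> 2. Put $\alpha_j=\min_D(H^j-g)$ and $\beta_j=\min_{i\le j}\varphi(x_i)$.
> 3. If $\beta_j-\alpha_j\le\varepsilon$, return the best trial point. Otherwise let $x_{j+1}$ minimize $H^j-g$ on $D$.

The returned point is an $\varepsilon$-minimizer, since $\alpha_j\le\min_D\varphi$. In [6] the next point is selected among the local minima of $H^j$, while the convergence proof treats it as a global minimizer of $H^j-g$. We impose the latter property.

**Theorem 2.1** *There is a convex quadratic $g$ such that the following hold for every $\eta>0$ and all small $\varepsilon$.*

*(a) Suppose that a randomized algorithm makes at most $K$ calls and returns an $\varepsilon$-minimizer with probability at least $1/2$ on every decomposable instance with this $g$. Then $K\ge\varepsilon^{-(3n+1)/4+\eta}$.*

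*(b) For the convex function $f=g$ there is an oracle for which the test in Step 3 fails for every choice of fewer than $\varepsilon^{-(3n+1)/4+\eta}$ trial points.*

*For $g=0$, both statements hold with $(n+1)/2$ in place of $(3n+1)/4$.*

**Theorem 2.2** *For $\eta>0$ and $0<\varepsilon\le1/2$, the method of Table 1 stops within $C\varepsilon^{-\gamma-\eta}$ calls, where*

*(a) $\gamma=(3n+1)/4$ if the instance is decomposable;*

*(b) $\gamma=7/4$ if $n=2$ and $g$ is convex;*

*(c) $\gamma=3/2$ if $n=2$ and $g=0$.*

By Theorem 2.1, all three exponents are sharp.

## 3 The lower bound

The next lemma uses the trace and norm argument of Pohoata [12]. We obtain a product set by fixing a quadratic form in each coordinate, in the manner of Behrend [1].

**Lemma 3.1** *For $\eta>0$ and all small $\delta$ there is a set $P\subset[0,1]^n$ with $|P|\ge\delta^{-(n+1)/2+\eta}$ and the following property. For every $z\in\mathbb R^n$ there is a unit vector $\nu$ such that*

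$$|\langle\nu,p-z\rangle|\ge\delta/(2\sqrt n)$$

*for all $p\in P$, with at most one exception.*

**Proof.** Fix a totally real number field of degree $d>n/\eta$, with embeddings $\sigma_1,\dots,\sigma_d$. Let $\mathcal O(M)$ be the set of its algebraic integers whose conjugates all lie in $[-M,M]$. Then $|\mathcal O(M)|\ge cM^d$ for $M\ge1$. By pigeonholing, choose

- $X\subset\mathcal O(M)$ with $\operatorname{Tr}(x^2)$ constant and $|X|\ge cM^{d-2}$;
- $Y\subset\mathcal O(M^2)$ with $\operatorname{Tr}(y)$ constant and $|Y|\ge cM^{2d-2}$.

For distinct $(x,y),(x',y')\in X^{n-1}\times Y$ put $\xi=y'-y-\sum_kx_k(x_k'-x_k)$. Then

$$\operatorname{Tr}\xi=\tfrac12\sum_k\operatorname{Tr}\big((x_k'-x_k)^2\big).$$

Thus $\xi=0$ would force $x'=x$ and then $y'=y$. Hence the norm of $\xi$ is a nonzero integer. Its conjugates have modulus at most $2nM^2$, so $|\sigma_1\xi|\ge(2nM^2)^{1-d}$.

Let $P$ be the image of $X^{n-1}\times Y$ under

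$$x_k\mapsto\tfrac12+\frac{\sigma_1x_k}{2M},\qquad y\mapsto\tfrac12+\frac{\sigma_1y}{2M^2}.$$

For the images $p,p'$ we have $\langle(-\sigma_1x/M,1),p'-p\rangle=\sigma_1\xi/(2M^2)$. Take $M=c\delta^{-1/(2d)}$ with $c$ small. Each $p\in P$ then has a unit vector $\nu_p$ with $|\langle\nu_p,p'-p\rangle|\ge\delta$ for all $p'\ne p$. Moreover,

$$|P|\ge cM^{d(n+1)-2n}\ge c\delta^{-(n+1)/2+n/d}.$$

Now let $z\in\mathbb R^n$. If some coordinate of $z$ is at distance at least $\delta/(2\sqrt n)$ from the corresponding factor of $P$, let $\nu$ be that coordinate vector. Otherwise some $p\in P$ satisfies $|z-p|<\delta/2$, and $\nu=\nu_p$ works. ∎

**Proof of Theorem 2.1.** Let $g(y)=\kappa|y|^2$, with $\kappa>0$ so small that $|\nabla g|\le1/8$ on $D$. Choose $c\varepsilon^{-n/2}$ cubes of side $\sqrt\varepsilon$ in $D$, at mutual distances at least $2\sqrt{2\varepsilon/\kappa}$. Put in each cube a scaled copy of the set $P$ with $\delta=16\sqrt{n\varepsilon}$. Their union $Z$ satisfies

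$$|Z|\ge c\varepsilon^{-(3n+1)/4+\eta/2}.$$

For $x\in D$, at most one cube is at distance less than $\sqrt{2\varepsilon/\kappa}$ from $x$. Let $\nu(x)$ be given by Lemma 3.1 for that cube, or be any unit vector if there is no such cube. Define

$$h_x(y)=g(y)-\kappa|y-x|^2-\tfrac14|\langle\nu(x),y-x\rangle|.$$

This is a two-piece cut of $g$ at $x$, and

$$(h_x-g)(p)\le-2\varepsilon\quad\text{for all }p\in Z,\text{ with at most one exception.} \tag{2}$$

Take $f=g$ with this oracle. Fewer than $|Z|$ trial points leave $\alpha_j\le-2\varepsilon$ and $\beta_j=0$. This proves (b).

For (a), put

$$f_p(y)=g(y)+\min\{0,\tfrac12|y-p|-2\varepsilon\},\qquad p\in Z.$$

The identity $\min\{0,t\}=t-\max\{0,t\}$ gives a decomposition as in Definition 2.1. Also, $f_p$ is a minimum of two convex 1-Lipschitz functions, whose subgradients give a two-piece cut at every point.

The function $h_x-g$ is nonpositive and $\frac12$-Lipschitz on $D$. So if $p$ is not the exception in (2), then $h_x\le f_p$ and $h_x(x)=g(x)=f_p(x)$. Let the oracle for $f_p$ return $h_x$ in this case, and any valid cut otherwise. An $\varepsilon$-minimizer $x$ of $f_p-g$ has $f_p(x)<g(x)$, so $p$ must be the exception at $x$.

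Fix the random choices of the algorithm and run it with the answers $h_x$. Its queries and output have at most $K+1$ exceptions in total. For every other $p$, the run on $f_p$ is identical and fails. Averaging over $p$ gives $(K+1)/|Z|\ge1/2$, which proves (a).

For $g=0$, take $\kappa=0$ and a single cube of fixed size, with $\delta=C\varepsilon$. ∎

## 4 Ordered point–hyperplane configurations

**Definition 4.1** *A sequence $z_1,\dots,z_N$ is $\delta$-ordered if there are hyperplanes $\Pi_i\ni z_i$ with $\operatorname{dist}(z_j,\Pi_i)\ge\delta$ whenever $i<j$.*

**Theorem 4.1** *For $\eta>0$ and $0<\delta\le1$, a $\delta$-ordered sequence in $[0,1]^n$ has length at most $C\delta^{-(n+1)/2-\eta}$.*

The cells, the direction numbers and the comparison of coarse and fine incidences below come from [3]. That comparison goes back to Roth's work on Heilbronn's triangle problem. We make both incidence estimates respect the order, and we replace the analysis of Lipschitz functions in [3] by a maximum principle.

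Put $m=n-1$. After keeping a fraction $1/n$ of the points and permuting coordinates, we may assume that each $\Pi_i$ is a graph over $\mathbb R^m$ with slope $a_i\in[-1,1]^m$. Write $z_i=(x_i,y_i)$ and $\omega_i=(x_i,y_i,a_i)$, and define

$$\xi(\omega,\omega')=y'-y-\langle a,x'-x\rangle .$$

Then $|\xi(\omega_i,\omega_j)|\ge\delta$ for $i<j$. We shall use the identity

$$\xi(\omega,\omega')=\xi(\omega,\omega'')+\xi(\omega'',\omega')+\langle a''-a,x'-x''\rangle. \tag{3}$$

### 4.1 A Fourier estimate

Consider any $N$ triples in a fixed bounded set, and put $b_i=y_i-\langle a_i,x_i\rangle$. Let $M_1(r)$ be the largest number of indices with $(x_i,y_i)$ in a cube of side $r$. Define $M_2(r)$ in the same way for $(a_i,b_i)$. Set

$$S(\lambda)=N^{-2}\sum_{i<j}e^{\mathrm i\lambda\xi(\omega_i,\omega_j)}.$$

The next lemma combines triangular truncation [8] with a double large sieve [2].

**Lemma 4.1** *For $\Lambda\ge1$,*

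$$\int_\Lambda^{2\Lambda}|S(\lambda)|\,d\lambda\le C\log(2N)\,\Lambda^{(n+1)/2}\,\frac{\sqrt{M_1(1/\Lambda)M_2(1/\Lambda)}}{N}.$$

**Proof.** The Fourier coefficients of the indicator of $\{1,\dots,N-1\}$ on $\mathbb Z/2N\mathbb Z$ have absolute sum $O(\log 2N)$. Apply this expansion to $j-i$. It then suffices to estimate unrestricted sums

$$\Sigma(\lambda)=\sum_{i,j}c_ic_j'e^{\mathrm i\lambda(y_j-b_i-\langle a_i,x_j\rangle)},\qquad|c_i|=|c'_j|=1.$$

Let $k(a)=\Lambda^mk_0(\Lambda a)$, where $k_0$ is a Schwartz function with $\hat k_0=1$ on a sufficiently large ball. For $\Lambda\le\lambda\le2\Lambda$ we have $\Sigma(\lambda)=\int UV\,da$, where

$$U=\sum_jc_j'e^{\mathrm i\lambda(y_j-\langle a,x_j\rangle)},\qquad V=\sum_ic_ie^{-\mathrm i\lambda b_i}k(a_i-a).$$

A nonnegative band-limited majorant of the unit ball of $\mathbb R^d$ gives

$$\int_{|\zeta|\le R}\Big|\sum_j\theta_je^{\mathrm i\langle\zeta,v_j\rangle}\Big|^2d\zeta\le CR^d\sum_{|v_j-v_l|\le1/R}|\theta_j\theta_l|. \tag{4}$$

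Apply (4) with $d=n$ and $\zeta=\lambda(-a,1)$, so that $d\zeta=\lambda^m\,da\,d\lambda$. Summing over dyadic ranges of $1+|a|$ yields

$$\int_\Lambda^{2\Lambda}\!\!\int|U|^2(1+|a|)^{-n-1}\,da\,d\lambda\le C\Lambda NM_1(1/\Lambda).$$

Next apply (4) with $d=1$, in the variable $\lambda$. The rapid decay of $k_0$ gives

$$\int_\Lambda^{2\Lambda}\!\!\int|V|^2(1+|a|)^{n+1}\,da\,d\lambda\le C\Lambda^{n}\sum_{|b_i-b_l|\le1/\Lambda}(1+\Lambda|a_i-a_l|)^{-n}\le C\Lambda^nNM_2(1/\Lambda).$$

The Cauchy–Schwarz inequality completes the proof. ∎

### 4.2 Cells and direction numbers

Suppose that Theorem 4.1 fails. The points are $\delta$-separated, so $N\le C\delta^{-n}$. Hence there is a sequence of configurations with $\delta\to0$ and $N\ge\delta^{-(n+1)/2-\eta}$. The notation $o(1)$ refers to this sequence.

A *type* is a triple $\tau=(u,w,h)$ of nonnegative numbers with $h\le u+w$. A *cell* of this type is the set of triples of the configuration for which

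- $x$ lies in a given grid cube of side $\delta^u$, with corner $x_0$;
- $a$ lies in a given grid cube of side $\delta^w$, with corner $a_0$;
- $y-\langle a_0,x-x_0\rangle$ lies in a given grid interval of length $\delta^h$.

Call $\omega,\omega'$ *$\tau$-near* if

$$|x-x'|=O(\delta^u),\qquad|a-a'|=O(\delta^w),\qquad\xi(\omega,\omega')=O(\delta^h).$$

By (3), nearness is symmetric and transitive up to constants. Members of one cell are near each other, and the triples near a given triple meet $O(1)$ cells.

**Lemma 4.2** *After passing to a subsequence and keeping a fraction $\delta^{o(1)}$ of each configuration, there are numbers $F(\tau)\in[0,n]$ such that, for each rational type $\tau$, all nonempty cells have size $\delta^{-F(\tau)+o(1)}$.*

**Proof.** Enumerate the rational types and take the first $J$. Classify the triples by the dyadic sizes of their $J$ cells. There are at most $A=(C\log(1/\delta))^J$ classes. Keep the largest, and let its original cell sizes lie in $[k_\tau,2k_\tau)$. It meets at most $N/k_\tau$ cells of type $\tau$.

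Repeatedly empty any cell of these types with fewer than $k_\tau/(2JA)$ remaining members. At most $N/(2A)$ triples are lost, so at least $N/(2A)$ remain. Let $J\to\infty$ so slowly that $JA=\delta^{-o(1)}$. Finally, take a diagonal subsequence on which every ratio $\log k_\tau/\log(1/\delta)$ converges. ∎

Let $\tau\le\tau'$ coordinatewise. A $\tau'$-cell meets $O(1)$ cells of type $\tau$. Counting the $\tau'$-cells that meet a $\tau$-cell then gives

$$0\le F(\tau)-F(\tau')\le m(u'-u)+m(w'-w)+(h'-h). \tag{5}$$

Thus $F$ extends to a Lipschitz function of all types. For $z=(u,w)$ write $F(z)=F(u,w,u+w)$. If $u+w>1$, the cells are eventually singletons or empty. By continuity,

$$F(u,w)=0\quad\text{when }u+w=1. \tag{6}$$

With $e_1,e_2$ the coordinate vectors of the $(u,w)$-plane, define

$$d(z;t)=F(z)-F(u,w+t,u+w),\qquad I(z;t)=d(z;t)-d(z+te_1;t).$$

For rational parameters, the slopes of a nonempty $(u,w,u+w)$-cell occupy $\delta^{-d(z;t)+o(1)}$ grid cubes of side $\delta^{w+t}$. Indeed, the members with slopes in one cube meet $O(1)$ cells of type $(u,w+t,u+w)$. Conversely, distinct occupied cubes give disjoint nonempty cells of that type, all near the original cell.

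A $(u+t,w,u+w+t)$-cell meets $O(1)$ cells of type $(u,w,u+w)$. This and (5) give, by continuity for all parameters,

$$I(z;t)\ge0,\qquad0\le d(z;t)\le mt. \tag{7}$$

### 4.3 Coarse and fine incidences

Fix $0<\rho<1/4$.

**Lemma 4.3** *Let $z=(u,w)$ and $t$ be rational, with $0<t<1-u-w$, $F(z+te_1)>0$ and $I(z;t)<\rho t$. Then some $s\in[t/2,1-u-w]$ satisfies*

$$2F(z)-F(z+se_1)-F(z+se_2)\le(n+1+8\rho)s. \tag{8}$$

**Proof.** Put $h=u+w$ and fix a nonempty cell $Q$ of type $(u,w,h)$. Call the cells of type $(u,w+t,h+t)$ *slabs*, and those of type $(u+t,w,h+t)$ *boxes*. Let $X$ be the union of the slabs and boxes that meet $Q$, and let $N$ now denote $|X|$. Both $N$ and $|Q|$ equal $\delta^{-F(z)+o(1)}$.

*Coarse count.* Put $\theta=|Q|/(4N)=\delta^{o(1)}$. In the given order, mark the first $\lfloor\theta|L|\rfloor$ members of each of these slabs $L$. Mark also the last $\lfloor\theta|R|\rfloor$ members of each of these boxes $R$. At most $2\theta N=|Q|/2$ triples are marked.

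For each unmarked $\omega''\in Q$, choose $\omega$ in its slab and $\omega'$ in its box with $\omega\le\omega''\le\omega'$ in the given order. There are at least

$$\delta^{-F(z+te_1)-F(z+te_2)+o(1)}$$

choices. This number tends to infinity, so we may discard the one choice with $\omega=\omega'$. By (3), $\xi(\omega,\omega')=O(\delta^{h+t})$.

A given pair $(\omega,\omega')$ arises from at most $\delta^{-F(u+t,w+t,h+t)-o(1)}$ middle triples, since these share both a slab and a box. By (5),

$$F(z)-F(z+te_2)-F(z+te_1)+F(u+t,w+t,h+t)\le t+I(z;t).$$

Hence at least $N^2\delta^{t+\rho t+o(1)}$ pairs $\omega<\omega'$ in $X$ have $\xi(\omega,\omega')=O(\delta^{h+t})$.

Fix $\bar\omega\in Q$ and rescale $X$ by

$$\omega\mapsto\big(\delta^{-u}(x-\bar x),\ \delta^{-h}\xi(\bar\omega,\omega),\ \delta^{-w}(a-\bar a)\big).$$

The image is bounded, and $\xi$ is multiplied by $\delta^{-h}$. Choose a smooth even $\psi\ge0$, supported in $(-1,1)$, with $\psi\ge1$ on $[-\frac12,\frac12]$. For the rescaled triples put

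$$B(r)=\frac1{rN^2}\sum_{i<j}\psi\Big(\frac{\xi(\omega_i,\omega_j)}r\Big)=\frac1{2\pi}\int\hat\psi(r\lambda)S(\lambda)\,d\lambda .$$

With $r=C\delta^t$ and $r'=\delta^{1-h}$, the coarse count and the separation give

$$B(r)\ge\delta^{\rho t+o(1)},\qquad B(r')=0. \tag{9}$$

*Comparison.* Suppose that (8) fails for all $s\in[t/2,1-h]$. Triples counted together by $M_1(\delta^s)$ were $(u+s,w,h+s)$-near before rescaling. Those counted together by $M_2(\delta^s)$ were $(u,w+s,h+s)$-near, because $\xi(\omega,\omega')=b'-b+\langle a'-a,x'\rangle$. Thus

$$M_k(\delta^s)\le\delta^{-F(z+se_k)-o(1)},\qquad k=1,2.$$

This is uniform in $s$, by monotonicity of $M_k$ and continuity of $F$. Now split the integral in

$$B(r)-B(r')\le\int_0^\infty|\hat\psi(r\lambda)-\hat\psi(r'\lambda)|\,|S(\lambda)|\,d\lambda$$

into three ranges.

- For $\lambda\le\delta^{-t/2}$, evenness of $\psi$ bounds the integrand by $C(r\lambda)^2$. The contribution is $O(\delta^{t/2})$.
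- By Lemma 4.1, a dyadic interval starting at $\delta^{-s}$, with $t/2\le s\le1-h$, contributes at most $\delta^{4\rho s-o(1)}\le\delta^{2\rho t-o(1)}$. There are $O(\log(1/\delta))$ such intervals.
- For $\Lambda\ge1/r'$, use Lemma 4.1 with $M_k(1/\Lambda)\le M_k(r')$. Both values of $\hat\psi$ are $O((r'\Lambda)^{-n-1})$ on $[\Lambda,2\Lambda]$, so these intervals contribute at most $\delta^{2\rho t-o(1)}$ in total.

Therefore $B(r)\le\delta^{2\rho t-o(1)}$, contrary to (9). ∎

### 4.4 Proof of Theorem 4.1

Let $T=\{(u,w):u,w\ge0,\ u+w\le1\}$, and let $\mathcal H^1$ be one-dimensional Hausdorff measure. The following lemma is proved in the Appendix.

**Lemma 4.4** *Let $G:T\to\mathbb R$ be Lipschitz and let $E\subset T$ be a Borel set with $\mathcal H^1(E)<\infty$. Suppose that for each interior point $z=(u,w)\notin E$ there is $s\in(0,1-u-w]$ with*

$$G(z+se_1)+G(z+se_2)\ge2G(z).$$

*Then $G$ attains its maximum on the side $u+w=1$.*

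Let $E$ be the set of $z\in T$ such that $I(z;t)\ge\rho t$ for all sufficiently small $t>0$. Telescoping in $u$ and using (7), we get

$$\iint_{[0,2]^2}I(z;t)\,dz\le2mt^2.$$

The function $I(\cdot\,;t)$ is nonnegative and Lipschitz, uniformly in $t$. If $I(z;t)\ge\rho t$, it is at least $\rho t/2$ on $z+[0,c\rho t]^2$. Hence $\{z\in T:I(z;t)\ge\rho t\}$ is covered by $C\rho^{-3}/t$ discs of radius $t$. The closed sets $\bigcap_{0<t<1/l}\{z\in T:I(z;t)\ge\rho t\}$ therefore have uniformly bounded $\mathcal H^1$ measure. They increase to $E$, so $\mathcal H^1(E)<\infty$.

Let $z\notin E$ be an interior point. If $F(z)=0$, then (8) is trivial. Otherwise some small $t$ satisfies the strict inequalities assumed in Lemma 4.3. Approximating $(z,t)$ by rationals and passing to a limit gives (8) for some $s\in[t/2,1-u-w]$.

Thus Lemma 4.4 applies to $G(z)=F(z)+(\frac{n+1}2+4\rho)(u+w)$. By (6), $F(0,0)\le\frac{n+1}2+4\rho$. There are $O(1)$ cells of type $(0,0,0)$, so the original configurations have at most $\delta^{-(n+1)/2-4\rho-o(1)}$ members. This is a contradiction when $4\rho<\eta$. ∎

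## 5 Convergence rate of the method

We prove Theorem 2.2. Suppose that the method has not stopped at iteration $K$, and put $\alpha=\alpha_K$. The numbers $\alpha_j$ are nondecreasing, so

$$\varphi(x_j)>\alpha+\varepsilon\quad(j\le K),\qquad(h_i-g)(x_j)\le\alpha\quad(i<j\le K). \tag{10}$$

In particular,

$$f(x_j)-h_i(x_j)>\varepsilon\qquad(i<j\le K). \tag{11}$$

Let $p_i,q_i$ be the slopes of $h_i$.

### 5.1 Decomposable instances

Choose a subgradient $t_i$ of $f_2$ at $x_i$ with $|t_i|\le1$. For $y\in D$,

$$f_1(y)-f_1(x_i)\ge\min_{c\in[p_i,q_i]}\langle c+t_i,y-x_i\rangle .$$

By the minimax theorem, there is $c_i\in[p_i,q_i]$ such that $s_i=c_i+t_i$ is a subgradient of $f_1$ at $x_i$ relative to $D$.

We use the parametrization of Minty [9], in the spirit of Dudley's approximation [4]. The vectors $x_i+s_i$ lie in a bounded set. Split the indices into $O(\varepsilon^{-n/2})$ classes, in each of which these vectors differ by at most $\sqrt{\varepsilon/2}$. Within a class,

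$$|x_j-x_i|^2+\langle s_j-s_i,x_j-x_i\rangle\le\sqrt{\varepsilon/2}\,|x_j-x_i|.$$

Both terms on the left are nonnegative, so both are at most $\varepsilon/2$. Consequently

$$f(x_j)-f(x_i)\le\langle s_j-t_i,x_j-x_i\rangle\le\langle c_i,x_j-x_i\rangle+\varepsilon/2 .$$

Together with (11), this gives $|\langle p_i-q_i,x_j-x_i\rangle|>\varepsilon/2$ for $i<j$ in the class.

Each class is therefore an $(\varepsilon/4)$-ordered sequence in a cube of side $\sqrt\varepsilon$. By Theorem 4.1 it has $O(\varepsilon^{-(n+1)/4-\eta})$ members. Summing over the classes proves (a).

### 5.2 Arbitrary instances in the plane

Let $n=2$ and let $g$ be convex. By (11) the trial points are $(\varepsilon/2)$-separated, so $O(1/\varepsilon)$ of them lie on $\partial D$. Discard these and $x_1$.

Each remaining $x_j$ minimizes $H^{j-1}-g$. Hence $g(y)-g(x_j)\le|y-x_j|$ on $D$, and the subgradients of $g$ at $x_j$ have norm at most 1. The maximum of supporting affine functions at these points is a convex 1-Lipschitz function $\tilde g$ on $\mathbb R^2$. It agrees with $g$ at all remaining points.

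We also have $\varphi(x_j)-\alpha\le f(x_j)-H^{j-1}(x_j)\le2\operatorname{diam}D$. At the cost of a logarithmic factor, we may thus assume that

$$\Delta<\varphi(x_j)-\alpha\le2\Delta$$

for all remaining points and a single $\Delta\ge\varepsilon$.

*Points in one square.* Consider a square of side $s\ge c\Delta$ on which $0\le\tilde g-\ell\le\Delta/2$, where $\ell$ is affine and 1-Lipschitz. We claim that it contains $O((s/\Delta)^{3/2+\eta}\log(1/\varepsilon))$ of the points.

Put $\psi_i=h_i-\ell-(h_i-\ell)(x_i)$. By (10) and $h_i\le f$, the points of the square satisfy

$$\psi_i(x_j)\le-\Delta/2\quad(i<j),\qquad\psi_i(x_j)\le3\Delta/2\quad(\text{all }i,j).$$

Choose a unit vector $v_i$ along which both pieces of $\psi_i$ have the same slope $\theta_i\in[0,2]$, and put $\Pi_i=x_i+\mathbb Rv_i$. Say that $j$ *hits* $i$ if $\operatorname{dist}(x_j,\Pi_i)<\Delta/64$. Since $\psi_i$ is 2-Lipschitz, a hit implies

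$$\theta_i\langle v_i,x_j-x_i\rangle\le2\Delta,\qquad\text{and}\qquad\theta_i\langle v_i,x_j-x_i\rangle\le-\Delta/4\ \text{ if }i<j. \tag{12}$$

Hence the points with $\theta_i\le\Delta/(8\operatorname{diam}D)$ form a $(\Delta/64)$-ordered sequence.

Split the other points into $O(\log(1/\varepsilon))$ groups, in each of which $\theta<\theta_i\le2\theta$ and $\langle v_i,v\rangle\ge1/2$ for a fixed $\theta$ and a fixed unit vector $v$. Put $r=\Delta/\theta>\Delta/2$. By (12), a hit within a group implies

$$\langle v,x_j-x_i\rangle\le3r,\qquad\text{and}\qquad\langle v,x_j-x_i\rangle\le-r/32\ \text{ if }i<j.$$

Divide the plane into half-open strips of width $r/32$ orthogonal to $v$, and split the group by strip number modulo 100. Order each part by strips in the direction $v$, and by index within a strip. No point then hits one that precedes it. Each part is thus $(\Delta/64)$-ordered, and Theorem 4.1 proves the claim.

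For $g=0$, one square covers $D$. This proves (c), since $\eta$ is arbitrary.

*Number of squares.* A grid square with side $s$ and center $z$ lies in the convex hull of the four points $z\pm se_k$. For a supporting function $\ell$ of $\tilde g$ at $z$, the error $\tilde g-\ell$ on the square is therefore at most

$$\sum_{k=1}^2\big(\tilde g(z+se_k)+\tilde g(z-se_k)-2\tilde g(z)\big).$$

These nonnegative second differences telescope to at most $2s$ along each row or column. Their sum over a grid covering $D$ is $O(1)$. So only $O(1/\Delta)$ squares of each size have error above $\Delta/2$.

Start with squares of side $\sqrt\Delta$, and quarter every square whose error exceeds $\Delta/2$. The process ends by the time the side is at most $\Delta/8$. It yields $O(\Delta^{-1}\log(1/\varepsilon))$ squares. By the claim, each contains $O(\Delta^{-3/4-\eta}\log(1/\varepsilon))$ points. Since $\Delta\ge\varepsilon$ and $\eta$ is arbitrary, (b) follows. ∎

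## 6 Discussion and concluding remarks

On decomposable instances with two-piece cuts, the global selection rule used in the convergence proof of [6] already has the optimal exponent. No other rule for choosing trial points improves it. The bound is uniform in $g$, so the non-Lipschitz second components that motivate [6] do not raise it.

Three restrictions should be kept in mind.

- We count oracle calls, not the work of minimizing $H^j-g$.
- In the lower bound for all algorithms, $f$ is a minimum of two convex functions. If $f$ is known to be convex, Theorem 2.1(b) applies only to methods that certify optimality through the maximum of the supplied cuts.
- For $n\ge3$ we have not proved the upper bound without decomposability.

## References

[1] F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA*, 32:331–332, 1946.

[2] E. Bombieri and H. Iwaniec. On the order of $\zeta(\frac12+it)$. *Ann. Scuola Norm. Sup. Pisa*, 13:449–472, 1986.

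[3] A. Cohen, C. Pohoata and D. Zakharov. Lower bounds for incidences. arXiv:2409.07658.

[4] R.M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[5] L.C. Evans and R.F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[6] A. Ferrer, A. Bagirov and G. Beliakov. Solving DC programs using the cutting angle method. *J. Global Optim.*, 61:71–89, 2015.

[7] Z. Hunter, C. Pohoata, J. Verstraëte and S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879.

[8] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34:43–68, 1970.

[9] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[10] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

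[11] F.M. Pirani. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319.

[12] C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422.

[13] A.M. Rubinov. *Abstract Convexity and Global Optimization*. Kluwer, 2000.

## 7 Appendix: proof of Lemma 4.4

Inequalities between points are coordinatewise. Suppose that the conclusion fails. Choose $\kappa,\tau_0>0$ and an interior point $z_*$ such that $\Psi=G+\kappa(u+w)$ satisfies

$$\Psi(z_*)-\tau_0>\max_{u+w=1}\Psi .$$

Define

$$\Phi(z)=\max\{\Psi(z'):z'\in T,\ z'\ge z\}-\Psi(z).$$

This function is nonnegative and Lipschitz. Its first term is nonincreasing, so each interior $z\notin E$ has an $s>0$ with

$$\tfrac12\big(\Phi(z+se_1)+\Phi(z+se_2)\big)\le\Phi(z)-\kappa s. \tag{13}$$

In particular, $s\le\Phi(z)/\kappa$.

*Step 1: a monotone chain of zeros.* Let $z\ge z_*$ and $\Psi(z)\ge\mu\ge\Psi(z_*)-\tau_0$. Take a point of $\{z'\in T:z'\ge z,\ \Psi(z')\ge\mu\}$ with largest coordinate sum. It is interior and satisfies $\Psi=\mu$ and $\Phi=0$.

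Repeat this choice along finer and finer decreasing sequences of levels. Helly's selection theorem gives a nondecreasing map $\chi:[0,\tau_0]\to\operatorname{int}T$ with

$$\Phi(\chi(\tau))=0,\qquad\Psi(\chi(\tau))=\Psi(z_*)-\tau .$$

Let $\Gamma$ be the closure of its image. Since $\Psi$ is Lipschitz, $|\chi(\tau)-\chi(\tau')|\ge c|\tau-\tau'|$.

We use the following density theorem [5, Section 2.3]. If $A$ is Borel and $\mathcal H^1(A)<\infty$, then $\mathcal H^1(A\cap B(z,r))=o(r)$ as $r\to0$ for $\mathcal H^1$-almost every $z\notin A$. Here $B(z,r)$ is the disc with center $z$ and radius $r$.

Apply it to $A=E\setminus\Gamma$. The map $\Psi$ sends $\mathcal H^1$-null sets to null sets, and $\chi$ is differentiable almost everywhere. Hence there is $\tau_1\in(0,\tau_0)$ such that $\chi'(\tau_1)=(p,q)\ne0$ exists and $z_0=\chi(\tau_1)$ satisfies

$$\mathcal H^1\big((E\setminus\Gamma)\cap B(z_0,r)\big)=o(r). \tag{14}$$

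By symmetry assume $0\le p\le q$, and put $\sigma(v)=v_1-(p/q)v_2$. Then $\sigma(z-z_0)=o(|z-z_0|)$ as $z\to z_0$ in $\Gamma$. Since $p/q\le1$, the positive part $\sigma_+$ satisfies

$$\sigma_+(v+se_1)+\sigma_+(v+se_2)\ge2\sigma_+(v)\qquad(s>0). \tag{15}$$

*Step 2: points of $E$ away from the chain.* The functions $\Phi_r(v)=\Phi(z_0+rv)/r$ vanish at $0$ and have a common Lipschitz constant. Along a sequence $r\to0$ they converge locally uniformly to some $\Phi_0\ge0$. Put

$$b=\inf_{\sigma(v)>0}\frac{\Phi_0(v)}{\sigma(v)}\ge0,$$

so that $\Phi_0\ge b\sigma_+$ everywhere. Choose $v_*$ with $\sigma(v_*)>0$ and

$$\Phi_0(v_*)-b\sigma(v_*)\le\theta:=\kappa\sigma(v_*)/16.$$

On a large fixed square $V=v_*+[0,R]^2$ consider

$$\Theta_r(v)=\Phi_r(v)-b\sigma_+(v)+\tfrac\kappa2\|v-v_*\|_1 .$$

For small $r$ in the sequence, $\Theta_r(v_*)\le2\theta$ and $\Theta_r(v)\ge-\theta+\frac\kappa2\|v-v_*\|_1$ on $V$.

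For $\mu\in[2\theta,3\theta]$, let $v_\mu$ have the largest coordinate sum in $\{v\in V:\Theta_r(v)\le\mu\}$. Then $\|v_\mu-v_*\|_1\le\sigma(v_*)/2$. It follows that $\Theta_r(v_\mu)=\mu$ and $\sigma(v_\mu)\ge\sigma(v_*)/2$. The last inequality shows that $z_0+rv_\mu\notin\Gamma$ for small $r$, uniformly in $\mu$.

Suppose that $z_0+rv_\mu\notin E$. Then (13) holds for $\Phi_r$ at $v_\mu$ with a step $s\le\Phi_r(v_\mu)/\kappa$. This step is bounded independently of $r$, $\mu$ and $R$, so both new points lie in $V$ if $R$ was chosen large enough. By (15), the average of $\Theta_r$ at these points is at most $\mu-\kappa s/2$. This contradicts the choice of $v_\mu$.

Hence all the points $z_0+rv_\mu$ lie in $E\setminus\Gamma$. The functions $\Theta_r$ are uniformly Lipschitz and map the points $v_\mu$ onto $[2\theta,3\theta]$. Therefore

$$\mathcal H^1\big((E\setminus\Gamma)\cap B(z_0,Cr)\big)\ge cr$$

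along the sequence, contrary to (14). ∎
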